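# Minimax Rates of Reinforcement Learning for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A KL penalty lowers the number of samples that reinforcement learning needs per state-action pair from order $H^3/\epsilon^2$ to order $H^3/\epsilon$, with no extra power of the effective horizon $H$ (Liu, 2026a). We ask which property of the penalty is responsible, and what any other penalty or constraint would buy. For every closed convex regularizer, we determine the minimax loss with $N$ samples per pair up to absolute constants, logarithm included, once the number of pairs is polynomially large. The loss is $\omega_H$ evaluated at the usual estimation error, where the modulus $\omega_H$ measures how well the regularizer's Pinsker inequality extends to products of up to $H$ factors. A regularizer gives the $H^3/\epsilon$ rate at all horizons if and only if it is a positive multiple of negative entropy plus a convex function. With two actions, sparse policies cost a factor of exactly order $\log H$, even with adaptive sampling. The formula also gives the rates for trust-region constraints and closes the high-temperature window left open for KL.

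## 1 Introduction

Policies in reinforcement learning (RL) are often optimized against a convex penalty. The KL divergence from a reference policy is the usual choice. Tsallis entropies are used when bad actions should get probability zero (Lee et al., 2017; Li et al., 2019), $\chi^2$ terms guard against overoptimization (Huang et al., 2024), and hard constraints keep a policy in a trust region.

General sample bounds distinguish only two kinds of penalty. With a generative model and $K$ state-action pairs, Jia and Lan (2026) need $\widetilde O(KH^3/\epsilon^2)$ samples for bounded convex penalties and $\widetilde O(KH^5/\epsilon)$ for strongly convex ones. For KL at temperature $\beta$, Liu (2026a) obtains the sharp rate $KH^3/(\epsilon\max\{\epsilon,\beta\})$. That proof saves a factor $H$ because the local loss of a softmax policy is a variance under the policy itself, and such variances add up along a trajectory. This raises a question: is the saving due to curvature, or to entropy?

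We answer it by finding the minimax rate of each regularizer separately. Let $B$ be the symmetrized Bregman divergence of the regularizer, and define

$$
\omega_H(\delta)=\sup_{1\le L\le H}\ \sup_{p,q}\ \Big\{\delta\,\mathrm{TV}\big(p^{\otimes L},q^{\otimes L}\big)-L\,B(p,q)\Big\}. \tag{1}
$$

We show that the minimax loss has order $\omega_H(\sqrt{H^3\iota/N})$, with the argument capped at $H$, where $\iota$ is an explicit logarithm (Theorems 1 and 2). The constants depend neither on the regularizer nor on the number of actions. Entropy turns out to be the weakest regularizer whose fast rate has no horizon cost (Theorem 3). Table 1 lists other consequences.

**Table 1.** Samples per pair for an $\epsilon$-optimal policy, for small $\epsilon$. Earlier bounds hide logarithms. The last column omits only $\iota$ and has matching lower bounds. Rows marked † are for the two-action setting of Theorem 4.

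| Regularizer | Earlier bound | This paper |
|---|---|---|
| any closed convex function | $H^3/\epsilon^2$ if bounded and continuous (Jia and Lan) | $H^3/\omega_H^{-1}(\epsilon)^2$ |
| KL | $H^3/(\beta\epsilon)$ (Liu) | $H^3/(\beta\epsilon)$ |
| $\alpha$-divergence, $1<\alpha\le2$ † | $H^5/(\beta\epsilon)$ (Jia and Lan) | $H^{2+\alpha}/(\beta\epsilon)$ |
| best penalty that drops actions with gap above $G$ † | – | $H^3\log H/(G\epsilon)$ |
| ratios to the uniform policy within $1\pm\rho$ | – | $H^3\min\{1,\rho^2H\}/\epsilon^2$ |

## 2 Preliminaries

We consider finite MDPs with at most $K$ state-action pairs, an unknown kernel $P$, known rewards $r\in[0,1]$ and horizon $H=1/(1-\gamma)\ge8$. Each state has a known penalty $\Omega_s$. It is a closed convex function from action distributions to $[0,\infty]$, with minimum $0$ at $\pi_{\rm ref}(\cdot\mid s)$. A stationary policy has value

$$
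V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\Omega_{s_t}(\pi(\cdot\mid s_t))\big).
$$

Let $\Omega^*(Q)(s)=\max_p\{\langle p,Q(s,\cdot)\rangle-\Omega_s(p)\}$, and call a policy *greedy* for $Q$ if it attains these maxima. The map $\Omega^*$ is monotone, commutes with adding constants and vanishes at $0$. Hence the equations $Q^*=r+\gamma PV^*$ and $V^*=\Omega^*(Q^*)$ have a unique solution, $0\le V^*\le H$, and any policy $\pi^*$ greedy for $Q^*$ is optimal. We write $\mathrm{SubOpt}(\pi)=\max_s(V^*(s)-V^\pi(s))$. The *plug-in estimator* $\widehat\pi$ is any optimal policy for the empirical kernel $\widehat P$ built from $N$ independent transitions per pair.

A *regularizer* is a proper closed convex function $\phi$ on the distributions over $A\ge2$ actions. An MDP is *$\phi$-regularized* if each state has either one action, or $A$ actions and a penalty equal to $\phi$ plus an affine function. For $\phi=\beta\mathcal E$, where $\mathcal E(p)=\sum_ap_a\log p_a$, these penalties are the functions $\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$ with an arbitrary full-support reference.

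For $p,q\in\operatorname{dom}\phi$, put $\psi(t)=\phi(q+t(p-q))$ and

$$
B(p,q)=\psi'(1-)-\psi'(0+)\in[0,\infty],\qquad \tau_L(p,q)=\mathrm{TV}(p^{\otimes L},q^{\otimes L}).
$$

For smooth $\phi$, $B(p,q)=\langle\nabla\phi(p)-\nabla\phi(q),p-q\rangle$. In (1), $L$ is an integer and $p,q$ range over $\operatorname{dom}\phi$. Affine terms do not change $\omega_H$.

Fix a failure probability $\eta\in(0,1/4]$ and set

$$
\iota=\log(KH/\eta),\qquad \delta_N=\min\Big\{H,\sqrt{H^3\iota/N}\Big\}.
$$

The *minimax loss* $\epsilon_N^*$ is the infimum of all $\epsilon$ for which some estimator with $N$ samples per pair has $\mathrm{SubOpt}\le\epsilon$ with probability at least $1-\eta$ on every $\phi$-regularized MDP. The symbols $c$, $C$ and $\asymp$ refer to absolute constants, and $\|\cdot\|$ is the sup norm.

## 3 Main results

### 3.1 Minimax rates

**Theorem 1 (upper bound).** *Take any MDP as in Section 2, and let $\omega_H$ be the pointwise maximum of the moduli of its penalties. Then $\mathrm{SubOpt}(\pi_{\rm ref})\le C\omega_H(H)$. If $N\ge H\iota$, then with probability at least $1-\eta$,*

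$$
\mathrm{SubOpt}(\widehat\pi)\le C\,\omega_H(\delta_N).
$$

**Theorem 2 (lower bound).** *For every regularizer, every $K\ge(AH)^4$ and every $N\ge1$, we have $\epsilon^*_N\ge c\,\omega_H(\delta_N)$. Consequently*

$$
\epsilon_N^*\asymp\omega_H(\delta_N).
$$

Since $\omega_H$ is convex and vanishes at $0$, accuracy $0<\epsilon\le c\,\omega_H(H)$ takes $N\asymp H^3\iota/\omega_H^{-1}(\epsilon)^2$ samples per pair. Accuracy $\epsilon\ge C\omega_H(H)$ takes none. All statements about $\epsilon_N^*$ below assume $K\ge(AH)^4$.

**Corollary 1 (KL at every temperature).** *For $\phi=\beta\mathcal E$,*

$$
\epsilon_N^*\asymp\min\Big\{H,\ \frac{H^2}{\beta},\ \sqrt{\frac{H^3\iota}{N}},\ \frac{H^3\iota}{\beta N}\Big\}.
$$

*Moreover, $\mathrm{SubOpt}(\pi_{\rm ref})\le CH^2/\beta$ in every KL-regularized MDP.*

Liu (2026a) left the range $H^2/\beta\lesssim\epsilon\lesssim H^3/\beta$ open. Corollary 1 shows that it needs no data. It also removes the $\log N$ from that paper's upper bound and shows that the remaining logarithm is necessary.

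**Corollary 2 (trust regions).** *If $\phi$ is the indicator of a closed convex set $\mathcal C$, then*

$$
\epsilon^*_N\asymp\delta_N\max_{p,q\in\mathcal C}\tau_{\lfloor H\rfloor}(p,q).
$$

*Let $0<\rho\le1/2$. The maximum has order $\min\{1,\rho\sqrt H\}$ for $\mathcal C=\{p:|Ap_a-1|\le\rho\text{ for all }a\}$, and order $\min\{1,\rho H\}$ for $\mathcal C=\{p:p_1\ge1-\rho\}$.*

### 3.2 Fast rates and the role of entropy

Let $\Lambda_H\in[0,\infty]$ be the best constant in the product Pinsker inequality

$$
\tau_L(p,q)^2\le4\Lambda_H\,L\,B(p,q)\qquad(1\le L\le H).
$$

**Theorem 3 (fast rates).**

*(i) $\omega_H(\delta)\le\Lambda_H\delta^2$, and $\omega_H(\delta)/\delta^2\to\Lambda_H$ as $\delta\to0$. Thus $\epsilon^*_N\asymp\Lambda_HH^3\iota/N$ for large $N$ if $\Lambda_H<\infty$, and $N\epsilon_N^*\to\infty$ otherwise.*

*(ii) $\Lambda_1\le\Lambda_H\le H\Lambda_1$, and $1/(16\Lambda_1)$ is the modulus of strong convexity of $\phi$ in $\ell_1$.*

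*(iii) Let $b$ be the supremum of all $\beta\ge0$ for which $\phi-\beta\mathcal E$ is convex. Then*

$$
\frac1{189\,b}\le\sup_H\Lambda_H\le\frac1{16\,b}.
$$

Strong convexity therefore decides whether there is a $1/\epsilon$ rate. Domination of entropy decides whether that rate is $H^3/\epsilon$ at all horizons.

**Corollary 3 ($F$-divergences).** *Let $\phi(p)=\sum_a\nu_aF(p_a/\nu_a)$, where $\nu$ is a full-support distribution and $F$ is closed, convex and $C^2$ on $(0,\infty)$. Put*

$$
\Gamma_H=\sup_{x>0}\frac1{(x+1/H)F''(x)}.
$$

*Then $\Lambda_H\le3\Gamma_H$ for every $A$ and $\nu$. If $A\ge3$, then $\sup_\nu\Lambda_H\asymp\Gamma_H$.*

The $\alpha$-divergence has $F''(x)=\beta x^{\alpha-2}$. For it, $\Gamma_H\asymp H^{\alpha-1}/\beta$ when $1\le\alpha\le2$, and $\Gamma_H=\infty$ for all other $\alpha$. The least curvature that gives $\Gamma_H=1/\beta$ is $F''(x)=\beta/(x+1/H)$. It belongs to the *shifted KL penalty*

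$$
\beta\Big(1+\frac1H\Big)\,\mathrm{KL}\Big(\frac{Hp+\nu}{H+1}\,\Big\|\,\nu\Big). \tag{2}
$$

Its greedy policy is $p_a=\nu_a(e^{(Q_a-\lambda)/\beta}-1/H)_+$ for a normalizer $\lambda$. So (2) produces exact zeros and still attains the KL rate.

### 3.3 Adaptive sampling and sparse policies

Let $T^*$ be the smallest total number of queries, chosen adaptively, that guarantees an $\epsilon$-optimal policy with probability $1-\eta$ over a class of MDPs. A two-action penalty has *threshold* $G$ if its greedy policy puts all mass on the better action whenever the action values differ by more than $G$.

**Theorem 4 (two actions).** *Let $A=2$, $K\ge\max\{H,1280\}$ and $\epsilon\le cH$.*

*(a) If $0<\Lambda_H<\infty$, then $\phi$-regularized MDPs have $T^*\asymp K\Lambda_HH^3\iota/\epsilon$ for all $\epsilon\le\epsilon_0(\phi,H)$.*

*In (b) and (c), every two-action state carries the stated penalty, with no affine term added.*

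*(b) For the $\alpha$-divergence from the uniform policy, with $1<\alpha\le2$ and $\beta\le(\alpha-1)/4$,*

$$
T^*\asymp K\iota\,\min\{H^3/\epsilon^2,\ H^{2+\alpha}/(\beta\epsilon)\}.
$$

*(c) Every penalty with threshold $0<G\le1/2$ has*

$$
T^*\ge cK\iota\,\min\{H^3/\epsilon^2,\ H^3\log H/(G\epsilon)\}.
$$

*The penalty (2) with uniform $\nu$ and $\beta=G/\log(1+2H)$ has threshold $G$ and attains this bound up to a constant.*

The usual sparse penalty is $\alpha=2$, whose threshold is $2\beta$. At equal threshold and small $\epsilon$, it needs a factor of order $H/\log H$ more samples than (2).

## 4 Proof ideas

The appendices contain the full proofs. Here we explain why products of distributions appear.

**Two bounds on the error.** Let $f=\widehat Q-Q^*$ and $\delta\asymp\delta_N$. For any convex penalty, $\|f\|\lesssim\delta$, and the across-action variances of $f$ have discounted sum $O(\delta^2)$ along the learned policy. Liu (2026a) proved both bounds for KL. A state with variance $\delta^2/L$ uses a $1/L$ share of this budget, so a trajectory meets about $L$ such states.

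**The error is a test statistic.** A function bounded by $1$ with variance $1/L$ yields a test between $L$ draws from $\widehat\pi(\cdot\mid s)$ and $L$ draws from $\pi^*(\cdot\mid s)$. Its advantage is at most their total variation distance. Together with first-order optimality, this bounds the local loss by $O(\omega_H(\delta)/L)$, unless $\omega_H(\delta)$ is already of order $\delta$.

**An MDP can run the test.** For the lower bound, we encode each action as a rotation of a polygon with $O(\sqrt L)$ vertices. After $L$ steps, the position distinguishes $p^{\otimes L}$ from $q^{\otimes L}$ with nearly optimal advantage. It then sets the probability of entering a state whose value is uncertain by $\delta$. A policy that knew the sign of this uncertainty would gain order $\delta\,\tau_L(p,q)$ and pay at most order $L\,B(p,q)$. These are the two terms of (1).

## 5 Related work

**Generative-model RL.** The total variance method and the self-loop in our hard instances come from Azar et al. (2013). The decoupling argument is due to Agarwal et al. (2020). The closest work is Liu (2026a), from which we take the two error identities of Lemma B.1 and the idea of summing action variances along the learned policy. Our additions are the passage from these variances to (1), and a hard instance for every regularizer.

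**Regularized MDPs.** Geist et al. (2019) develop the Bellman theory. Lan (2023) and Jia and Lan (2026) give sample bounds for mirror descent, and Labbi et al. (2026) analyze policy gradient with $F$-divergences. Zhao et al. (2025) prove fast rates for such divergences in offline contextual bandits. Liu (2026b) treats offline KL-regularized MDPs. Shifted entropies like (2) are familiar in online algorithms (Buchbinder et al., 2014).

**Moduli and product measures.** Describing minimax rates by a two-point modulus goes back to Donoho and Liu (1991). At $L=1$, formula (1) resembles the duality between moduli of convexity and smoothness (Lindenstrauss, 1963). Beretta et al. (2026) study the one-factor Pinsker inequality for Tsallis Bregman divergences. Smirnov (2026) and Avital et al. (2026) characterize total variation between products up to constants. Lemma A.2 is an estimate of that kind, proved here in a form that gives a finite-memory test in the spirit of Hellman and Cover (1970).

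## 6 Discussion

Strong convexity controls one decision. A trajectory can collect $H$ small changes of policy into one large change of outcome, so a useful penalty must also charge for changes that become visible only after many draws. Theorem 3 says that doing so at every horizon requires the curvature of entropy.

### 6.1 Limitations

The general formula concerns equal sampling of all pairs, and its lower bound assumes $K\ge(AH)^4$. We determine the adaptive total budget only in the cases of Theorem 4. The general hard instance spends many pairs on its test, so adaptive sampling may do better for other regularizers. Theorem 2 also lets the instance choose the affine term, which for KL is the choice of reference policy. Remark C.2 gives a condition under which this is unnecessary. We have not optimized the constants.

### 6.2 Conclusion

With equal sampling, the worst-case statistical effect of a convex regularizer is captured by one function defined on the simplex. The plug-in estimator attains it once $N\ge H\iota$, and the reference policy attains it before that. A natural next step is the corresponding formula for adaptive sampling, where the memory of the test should also matter.

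## A Preliminaries

Convexity of $\psi$ gives two facts, for $0\le t\le1$:

$$
B(p,p+t(q-p))\le tB(p,q),\qquad J(p,q):=\phi(p)+\phi(q)-2\phi\big(\tfrac{p+q}2\big)\le\tfrac12B(p,q). \tag{3}
$$

**Lemma A.1 (scaling).** *The modulus is nondecreasing, $0\le\omega_H(\delta)\le\delta$, and $\omega_H(n\delta)\le n^2\omega_H(\delta)$ for integers $n\ge1$.*

*Proof.* The first two claims are immediate. Cut the segment from $q$ to $p$ into $n$ equal pieces, and let $\tau_i,B_i$ be the values of $\tau_L,B$ on piece $i$. The triangle inequality gives $\tau_L(p,q)\le\sum_i\tau_i$. The slope increments on the pieces sum to at most the total increment, and each piece is $n$ times shorter, so $\sum_iB_i\le B(p,q)/n$. Hence

$$
n\delta\tau_L-LB\le n\sum_i(\delta\tau_i-LB_i)\le n^2\omega_H(\delta).\qquad∎
$$

**Lemma A.2 (tests between products).** *Write $\tau=\tau_L(p,q)$.*

*(i) There is $h$ with $\|h\|\le1$, $\langle p+q,h^2\rangle\le2/L$ and $L\langle p-q,h\rangle\ge\tau/2$.*

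*(ii) If $\|h\|\le1$ and $\langle p,h^2\rangle\le2/L$, there are complex numbers $z_a$ of modulus one such that, with $\langle p,z\rangle=\sum_ap_az_a$,*

$$
2\tau\ge\big|\langle p,z\rangle^L-\langle q,z\rangle^L\big|\ge\tfrac1{10}\min\{1,L\langle p-q,h\rangle\}.
$$

*Proof.* (i) Let $m=(p+q)/2$ and write $p=m(1+k)$, $q=m(1-k)$. Expectations are under $m$, so $\mathbb Ek=0$. We need $\mathbb Eh^2\le1/L$ and $\tau\le4U$, where $U=L\,\mathbb E[kh]$.

If $m(k\ne0)\le1/L$, take $h=\operatorname{sign}k$. Then $\tau\le L\,\mathrm{TV}(p,q)=U$.

Otherwise let $h$ be $k/t$ clipped to $[-1,1]$, with $t>0$ chosen by continuity so that $\mathbb Eh^2=1/L$. Since $kh\ge th^2$, we have $U\ge t$, which settles the case $t\ge1/4$. For $t<1/4$, let

$$
k'=k1_{|k|\le t}-\mathbb E[k1_{|k|\le t}].
$$

Then $p'=m(1+k')$ is a probability vector, and

$$
\mathrm{TV}(p,p')\le\mathbb E[|k|1_{|k|>t}]\le U/L,\qquad \mathrm{KL}(p'\|m)\le\mathbb Ek'^2\le t^2/L.
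$$

Subadditivity and Pinsker's inequality give $\tau_L(p,m)\le U+t\le2U$. The same bound holds for $q$, so $\tau\le4U$.

(ii) The first inequality holds because $\langle p,z\rangle^L$ is the mean of $\prod_tz_{a_t}$ under $p^{\otimes L}$. For the second, assume $\langle p-q,h\rangle>0$. For $0\le\lambda\le1/4$, put

$$
z=\sqrt{1-\lambda^2h^2}+i\lambda h,\qquad u=\langle p,z\rangle,\qquad v=\langle q,z\rangle.
$$

Then $1\ge|u|\ge\operatorname{Re}u\ge1-1/(8L)$, so $|u|^L\ge7/8$. The imaginary parts give $|u-v|\ge\lambda\langle p-q,h\rangle$. Since $u=v$ at $\lambda=0$, some $\lambda$ satisfies

$$
L|u-v|=\tfrac14\min\{1,L\langle p-q,h\rangle\}.
$$

For $w=v/u-1$ we have $L|u-v|\le L|w|\le2/7$. Therefore

$$
|(1+w)^L-1-Lw|\le e^{L|w|}-1-L|w|\le L|w|/2.
$$

It follows that $|u^L-v^L|\ge\frac7{16}L|u-v|$, and $7/64>1/10$. ∎

## B Proof of Theorem 1

### B.1 Identities

For a function $x$ of states or pairs, let $R^\pi x(s)=\mathbb E_s^\pi\sum_t\gamma^tx_t$ under the true kernel. This operator is monotone, $R^\pi1=H$, and $R^\pi(v-\gamma\pi Pv)=v$. Here $\pi x$ denotes the average of $x$ over actions.

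Let $\widetilde Q$ be arbitrary, let $\widetilde V=\Omega^*(\widetilde Q)$, and let $\pi$ be greedy for $\widetilde Q$. Define

$$
\xi=\widetilde Q-r-\gamma P\widetilde V,\qquad f=\widetilde Q-Q^*,\qquad g=\widetilde V-V^*,
$$

$$
\kappa=V^*-\pi Q^*+\Omega(\pi)\ge0,\qquad\kappa'=\widetilde V-\pi^*\widetilde Q+\Omega(\pi^*)\ge0,
$$

and $d=\max\{\|R^\pi|\xi|\|,\|R^{\pi^*}|\xi|\|\}$.

**Lemma B.1.** *We have $f=\xi+\gamma Pg$, $\ g=\pi f-\kappa=\pi^*f+\kappa'$ and $V^*-V^\pi=R^\pi\kappa$. Moreover, $\|g\|\le d$, $R^\pi\kappa\le2d$ and $R^{\pi^*}\kappa'\le2d$.*

*Proof.* The identities for $f$ and $g$ follow from the definitions. For the third, apply $R^\pi$ to $V^*-\gamma\pi PV^*=\pi r-\Omega(\pi)+\kappa$. The first two give

$$
g=R^\pi(\xi-\kappa)=R^{\pi^*}(\xi+\kappa').
$$

Since $\kappa,\kappa'\ge0$, we get $-d\le g\le d$, and then the other two bounds. ∎

### B.2 From the residual to the loss

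**Lemma B.2.** *If $\delta>0$ and $\delta\ge\max\{d,\|\xi\|\}$, then $\mathrm{SubOpt}(\pi)\le3\omega_H(160\delta)$.*

*Proof.* Lemma B.1 gives $\|f\|\le2\delta$ and

$$
f^2=(\gamma Pg)^2+\xi(f+\gamma Pg)\le\gamma P(g^2)+3\delta|\xi|,\qquad(\pi f)^2=(g+\kappa)^2\ge g^2-2\delta\kappa.
$$

Average the first inequality over $\pi$, subtract the second, and apply $R^\pi$:

$$
R^\pi\mathrm{Var}_\pi f\le-g^2+3\delta^2+4\delta^2\le7\delta^2. \tag{4}
$$

Fix a state $s$. Let $p=\pi(\cdot\mid s)$, $q=\pi^*(\cdot\mid s)$ and

$$
D=\langle p-q,f(s,\cdot)\rangle=\kappa(s)+\kappa'(s).
$$

Along the segment from $q$ to $p$, optimality of $q$ gives $\psi'(0+)\ge\langle p-q,Q^*(s,\cdot)\rangle$. Optimality of $p$ gives $\psi'(1-)\le\langle p-q,\widetilde Q(s,\cdot)\rangle$. Thus $B(p,q)\le D$.

Put

$$
h=\frac{f(s,\cdot)-\pi f(s)}{4\delta},\qquad v(s)=\langle p,h^2\rangle,\qquad L=\lfloor\min\{H,1/v(s)\}\rfloor.
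$$

Then $\|h\|\le1$, $L\ge1$ and $1/L\le2(1/H+v(s))$. Let $t=\min\{1,4\delta/(LD)\}$ and $q'=p+t(q-p)$. Since $L\langle p-q',h\rangle=tLD/(4\delta)\le1$, Lemma A.2(ii) gives $\tau_L(p,q')\ge tLD/(80\delta)$. By (3), $B(p,q')\le tD$. Therefore

$$
\omega_H(160\delta)\ge2tLD-tLD=\min\{LD,4\delta\}.
$$

If $\omega_H(160\delta)\ge4\delta$, the claim follows from $\mathrm{SubOpt}(\pi)\le2\delta$. Otherwise, at every state,

$$
\kappa(s)\le D\le2\omega_H(160\delta)\,(1/H+v(s)).
$$

Apply $R^\pi$ and use $R^\pi v\le7/16$, which is (4). ∎

### B.3 The plug-in residual

For the plug-in estimator, $\widetilde Q$ and $\widetilde V$ are the empirical optima $\widehat Q$ and $\widehat V$, so $\xi=\gamma(\widehat P-P)\widehat V$. Let $\sigma^2(s,a)$ be the variance of $\widehat V$ under $P(\cdot\mid s,a)$.

**Lemma B.3 (decoupling).** *If $N\ge H\iota$, then with probability at least $1-\eta$, every pair satisfies $\xi^2\le8\iota(\sigma^2+H)/N$.*

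*Proof.* For $u\in[0,H]$, replace coordinate $s$ of the empirical Bellman operator by the constant $u$. Let $\widehat V_{s,u}$ be the fixed point of this contraction. It takes values in $[0,H]$ and is independent of the samples at $s$. By contraction it is $1$-Lipschitz in $u$, and it equals $\widehat V$ when $u=\widehat V(s)$.

Restrict $u$ to multiples of $1/K$. By Bernstein's and Hoeffding's inequalities, each of the bounds

$$
|(\widehat P-P)\widehat V_{s,u}(s,a)|\le2\sqrt{\frac{\iota\,\mathrm{Var}_P\widehat V_{s,u}(s,a)}N}+\frac{2H\iota}{3N},\qquad|(\widehat P-P)(s'\mid s,a)|\le\sqrt{\frac{2\iota}N}
$$

fails with probability at most $2e^{-2\iota}$. There are at most $2K^2H$ of them, so all hold with probability at least $1-\eta$.

Rounding $u=\widehat V(s)$ to the grid changes the first left side by at most $\sqrt{2\iota/N}$, because there are at most $K$ states. It changes the standard deviation by at most $1$. Using $H\iota/N\le\sqrt{H\iota/N}$ and $H\ge8$,

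$$
|\xi|\le\sqrt{\iota/N}\,\big(2\sigma+2+\sqrt2+\tfrac23\sqrt H\big)\le2\sqrt{\iota/N}\,(\sigma+\sqrt H).\qquad∎
$$

*Proof of Theorem 1.* The reference policy is greedy for $\widetilde Q=0$, whose residual is $-r$. Lemmas B.2 and A.1 with $\delta=H$ give the first claim.

For the second, fix data in the event of Lemma B.3. Let $\pi'\in\{\widehat\pi,\pi^*\}$ and $u=\gamma\pi'P\widehat V\in[0,H]$. Penalties are nonnegative, so $\widehat V-u\le1+\widehat\pi|\xi|$ when $\pi'=\widehat\pi$, and $\widehat V-u\le1+\pi^*|\xi|+\kappa'$ when $\pi'=\pi^*$. In both cases Lemma B.1 gives $R^{\pi'}(\widehat V-u)_+\le H+3d$. By Jensen's inequality,

$$
\gamma\pi'\sigma^2\le\gamma\pi'P(\widehat V^2)-u^2\le\gamma\pi'P(\widehat V^2)-\widehat V^2+2H(\widehat V-u)_+.
$$

Applying $R^{\pi'}$ and using $\gamma\ge7/8$ gives $R^{\pi'}\sigma^2\le3H^2+7Hd$. By Cauchy–Schwarz, Lemma B.3 and $\delta_N\le H$,

$$
d^2\le\frac{8H\iota}N(4H^2+7Hd)\le32\delta_N^2+56\delta_Nd.
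$$

Hence $d\le57\delta_N$. Also $\|\xi\|\le\delta_N$, because $\sigma^2\le H^2/4$. Lemmas B.2 and A.1 finish the proof. ∎

## C Proof of Theorem 2

**The loop.** Fix $0<\Delta\le H/4$ and a sign $\theta$. A single-action state $y$ has reward $1$. It moves to an absorbing zero-reward state with probability

$$
e_\theta=\frac1\gamma\Big(\frac1{H/2+\theta\Delta}-\frac1H\Big),
$$

and otherwise stays. Its value is $H/2+\theta\Delta$. We have $1/(3\gamma H)\le e_\theta\le1/2$ and $|e_+-e_-|\le32\Delta/(3\gamma H^2)$. Bounding KL by $\chi^2$, both divergences between the two transition laws are at most $I=800\Delta^2/H^3$. We also use an absorbing state $o$ with reward $1/2$ and value $H/2$.

An *$\epsilon$-gadget* is a pair of MDPs that differ only in $\theta$, with a state $x$ at which the two losses of every policy sum to more than $2\epsilon$.

**Lemma C.1 (many copies).** *Take $M\ge256$ disjoint copies of an $\epsilon$-gadget. Suppose an adaptive algorithm makes at most $T$ queries at the loops and is $\epsilon$-optimal with probability at least $1-\eta$ for every sign vector. Then*

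$$
T\ge cMH^3\log(M/\eta)/\Delta^2.
$$

*Proof.* An $\epsilon$-optimal policy determines every sign. Give the signs the uniform prior, and let $\ell_j$ be the log-likelihood ratio of the observations at loop $j$. The likelihood factorizes, so given the transcript the signs are independent with log-odds $\ell_j$. The conditional probability of guessing all of them is at most

$$
\prod_j\Big(1-\frac1{1+e^{|\ell_j|}}\Big)\le\exp\Big(-\frac12\sum_je^{-|\ell_j|}\Big).
$$

Each query adds at most $I$ to $\mathbb E\sum_j\theta_j\ell_j$. Given the transcript, $\theta_j\ell_j$ has mean $|\ell_j|\tanh(|\ell_j|/2)\ge|\ell_j|-1$. Thus $\mathbb E\sum_j|\ell_j|\le TI+M$.

By Markov's and Jensen's inequalities, $\sum_je^{-|\ell_j|}\ge Me^{-2-2TI/M}$ with probability at least $1/2$. Consequently

$$
\tfrac M2e^{-2-2TI/M}\le-\log(1-2\eta)\le3\eta.
$$

This gives $TI\ge\frac M2\log\frac M{45\eta}$, and the claim follows because $45\le M^{0.7}$. ∎

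**The polygon gadget.** Fix $L\le H$ and $p,q$ in the relative interior of $\operatorname{dom}\phi$, and write $\tau=\tau_L(p,q)$. The two parts of Lemma A.2 give unit complex numbers $z_a$. After multiplying them by a common phase,

$$
\operatorname{Re}\big(\langle p,z\rangle^L-\langle q,z\rangle^L\big)\ge\tau/20.
$$

Let $n=\lceil4\sqrt L\rceil$ and $\lambda=\cos(\pi/n)$, so $\lambda^L\ge1-\pi^2/32>2/3$. The decision states are the pairs $(t,\zeta)$ with $0\le t<L$ and $\zeta^n=1$. They have reward $0$, and $x=(0,1)$.

- For $t<L-1$, action $a$ leads to a random state $(t+1,\zeta')$ with $\mathbb E\zeta'=\lambda z_a\zeta$. Such a law exists because the regular $n$-gon contains the disc of radius $\lambda$.
- For $t=L-1$, action $a$ leads to $y$ with probability $(1+\lambda\operatorname{Re}(z_a\zeta))/2$, and to $o$ otherwise.

The gadget has $ALn+3\le5AH^{3/2}+3\le(AH)^2$ pairs.

The midpoint $m=(p+q)/2$ lies in the relative interior, so $\phi$ has a subgradient $w$ there. Every decision state gets the penalty

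$$
\Omega=\phi-\phi(m)-\langle w,\cdot-m\rangle.
$$

It has minimum zero, and $\Omega(p)+\Omega(q)=J(p,q)$.

Let $\chi(\pi)$ be the probability of reaching $y$ from $x$. Playing $p$ everywhere gives $\chi(p)=\frac12(1+\lambda^L\operatorname{Re}(\langle p,z\rangle^L))$, and likewise for $q$. Hence $\chi(p)-\chi(q)\ge\tau/60$. For any policy,

$$
V_\theta^\pi(x)=\gamma^L\big(H/2+\theta\Delta\chi(\pi)\big)-(\text{expected discounted penalty}).
$$

So $V_+^\pi(x)+V_-^\pi(x)\le\gamma^LH$. Compare this with playing $p$ when $\theta=+1$ and $q$ when $\theta=-1$. Since $\gamma^L\ge1/4$, the two losses of every policy sum to at least

$$
\Delta\tau/240-L\,J(p,q). \tag{5}
$$

*Proof of Theorem 2.* A closed convex function is continuous along any segment from a relative interior point of its domain to another point of the domain (Rockafellar, 1970, Theorem 7.5). Moving $p$ and $q$ toward a common such point shows that the supremum of (5) over the relative interior equals its supremum over $\operatorname{dom}\phi$. By (3), the supremum over $L,p,q$ is at least $\frac12\omega_H(\Delta/120)$. So an $\epsilon$-gadget exists whenever $\epsilon<\frac14\omega_H(\Delta/120)$.

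Take $M=\lfloor K/(AH)^2\rfloor$ copies. Since $K\ge(AH)^4$, we have $M\ge\lfloor\sqrt K\rfloor\ge256$ and $\log(M/\eta)\ge c\iota$. Let $\Delta=c_1\delta_N$ for a small absolute constant $c_1\le1/4$. Then $MN$ queries at the loops are fewer than Lemma C.1 requires. Hence $\epsilon_N^*\ge\frac14\omega_H(c_1\delta_N/120)$, which is at least $c\,\omega_H(\delta_N)$ by Lemma A.1. ∎

**Remark C.2.** Suppose $\phi$ has minimum zero and has, at each relative interior point, a subgradient $w$ with $\max w-\min w\le1$. Then the gadget can use the penalty $\phi$ itself, with rewards $w_a-\min w$. This shifts the value at $x$ of every policy by the same constant.

## D Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* (i) Maximizing $(\delta\tau_L-LB)/\delta^2$ over $\delta$ gives $\tau_L^2/(4LB)$. Hence $\Lambda_H=\sup_\delta\omega_H(\delta)/\delta^2$. Lemma A.1 gives $\omega_H(\delta)\le\lceil\delta/\delta'\rceil^2\omega_H(\delta')$. Letting $\delta'\to0$ shows that the supremum is also the limit at zero. The claims about $\epsilon_N^*$ follow from Theorem 2.

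(ii) Use $\tau_L\le L\tau_1$ and $\|p-q\|_1=2\tau_1$. The modulus of strong convexity is the largest $\mu$ with $B(p,q)\ge\mu\|p-q\|_1^2$ for all $p,q$.

(iii) Entropy has $B_{\mathcal E}(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. If $\phi-\beta\mathcal E$ is convex, then $LB\ge\beta LB_{\mathcal E}\ge4\beta\tau_L^2$ by Pinsker's inequality. This proves the upper bound.

For the lower bound, suppose $\Lambda=\sup_H\Lambda_H<\infty$. For $p\ne q$, put $k=1-\sum_a\sqrt{p_aq_a}$ and $L=\lceil1/k\rceil\le2/k$. The Hellinger affinity is multiplicative, so $\tau_L\ge1-(1-k)^L\ge1-1/e$. Therefore $B(p,q)\ge k/(21\Lambda)$.

Fix a segment in $\operatorname{dom}\phi$. Its interior points all have the same support. On any compact part of its interior, $B_{\mathcal E}(p,q)/k\to8$ uniformly as $p-q\to0$. So $B\ge B_{\mathcal E}/(189\Lambda)$ on all sufficiently short subsegments there. The right derivative of $\phi-\mathcal E/(189\Lambda)$ along the segment is therefore nondecreasing. This function is continuous on the segment, so it is convex, and $b\ge1/(189\Lambda)$. ∎

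*Proof of Corollary 1.* Theorem 3 gives $\omega_H(\delta)\le\min\{\delta,\delta^2/(16\beta)\}$. Conversely, take $L=1$ and $p,q=(\frac12\pm t,\frac12\mp t,0,\dots)$, with $t=\min\{1/4,\delta/(20\beta)\}$. Then $\tau_1=2t$ and $B\le20\beta t^2$, so $\omega_H(\delta)\ge\delta t$. Apply Theorems 1 and 2. ∎

*Proof of Corollary 2.* Here $B=0$ on $\mathcal C$, and $\tau_L$ is nondecreasing in $L$. This gives the formula. Let $L=\lfloor H\rfloor$.

In the first example, every member has KL divergence at most $\rho^2$ from the uniform distribution $q$. Pinsker's inequality gives the upper bound. For the lower bound, take $v\in\{0,\pm1\}^A$ with zero sum and at most one zero entry. Apply Lemma A.2(ii) to $p=(1+\rho v)/A$ and $h=v/\sqrt L$.

In the second example, every product puts mass at least $(1-\rho)^L$ on the sequence $(1,\dots,1)$, so $\tau_L\le1-(1-\rho)^L$. Equality holds when $p_1=1$ and $q_1=1-\rho$. ∎

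*Proof of Corollary 3.* Take $h$ from Lemma A.2(i). Every point $m=q+t(p-q)$ of the segment has $\langle m+\nu/H,h^2\rangle\le3/L$. By Cauchy–Schwarz,

$$
\psi''(t)\ge\frac1{\Gamma_H}\sum_a\frac{(p_a-q_a)^2}{m_a+\nu_a/H}\ge\frac{L\langle p-q,h\rangle^2}{3\Gamma_H}\ge\frac{\tau_L^2}{12L\Gamma_H}.
$$

Integrating over $t$ gives $\Lambda_H\le3\Gamma_H$.

Conversely, fix $x>0$. Choose full-support distributions with $\nu_1=\nu_2=\frac14\min\{1,1/x\}$ and $p_1=p_2=x\nu_1$. Obtain $q$ from $p$ by moving mass $t$ from action 1 to action 2. Take $L=\lfloor\min\{H,1/p_1\}\rfloor$, and let $h$ be the indicator of action 1.

For small $t$, Lemma A.2(ii) gives $\tau_L\ge Lt/20$, while $B=(2F''(x)/\nu_1+o(1))t^2$. Hence $\Lambda_H\ge cL\nu_1/F''(x)$. Finally, $L\nu_1\ge1/(8(x+1/H))$. ∎

## E Proof of Theorem 4

The upper bounds follow from Theorems 1 and 3(i), Corollary 3, and $\omega_H(\delta)\le\delta$. For the lower bounds, write the penalty as a function $\Omega(v)$ of the probability of action 1.

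**A five-pair gadget.** Suppose that for some $\Gamma>0$ and a given $t\in(0,1]$, there are $u\in[1/H,1/2]$ and $v_-\in[0,u]$ such that

$$
\text{the slope of }\Omega\text{ increases by at most }t/\Gamma\text{ on }(v_-,v_+),\qquad v_+=v_-+tu. \tag{6}
$$

Let $\ell$ be a supporting line of $\Omega$ at the midpoint of this interval, and put $D=\Omega-\ell\ge0$. By (3), $D(v_+)+D(v_-)\le ut^2/(2\Gamma)$.

At the state $x$, action 1 leads to the loop $y$ of Appendix C. Action 2 stays at $x$ with probability $(1-u)/\gamma$ and otherwise leads to $o$. We arrange that the expected reward minus the penalty at $x$ is $1/2-D(v)$:

- In (a), use the penalty $D$ and rewards $1/2$.
- In (b) and (c), $\Omega$ is $\frac12$-Lipschitz with minimum zero, as checked below, so $|\ell|\le1/2$ on $[0,1]$. Use the penalty $\Omega$, with rewards $1/2+\ell(1)$ and $1/2+\ell(0)$ for actions 1 and 2.

Solving the Bellman equation gives

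$$
V_\theta^v(x)=\frac H2+\frac{\gamma\theta\Delta v-D(v)}{u+v-uv}.
$$

The two values of any one policy sum to at most $H$. The denominators are at least $u$, and $v/(u+v-uv)$ increases by at least $tu^2/(3u\cdot2u)=t/6$ between $v_-$ and $v_+$. Comparing with $v_\theta$ under each sign, the two losses of every policy sum to at least

$$
\Delta t/7-t^2/(2\Gamma).
$$

Take $\Delta=200\max\{\epsilon,\sqrt{\epsilon/\Gamma}\}$ and $t=\min\{1,\Gamma\Delta/7\}$. The sum is then at least $\min\{\Delta,\Gamma\Delta^2\}/98>2\epsilon$. If $\Delta\le H/4$, Lemma C.1 with $M=\lfloor K/5\rfloor$ gives

$$
T^*\ge cKH^3\iota\min\{1/\epsilon^2,\ \Gamma/\epsilon\}.
$$

The condition on $\Delta$ holds for sufficiently small $\epsilon$, and for all $\epsilon\le cH$ when $\Gamma\ge1$. It remains to verify (6).

**Part (a).** Suppose $\phi''(v)(\min\{v,1-v\}+1/H)\ge\mu$ almost everywhere on the domain. For $h$ from Lemma A.2(i), every $v$ between $p_1$ and $q_1$ satisfies

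$$
(h_1-h_2)^2\,(\min\{v,1-v\}+1/H)\le8/L.
$$

The slope increment of a convex function is at least the integral of its second derivative. Thus

$$
B(p,q)\ge\mu L\langle p-q,h\rangle^2/8\ge\mu\tau_L^2/(32L),
$$

and so $\Lambda_H\le8/\mu$. Some interior point $v_-$ of twice differentiability must therefore have

$$
\phi''(v_-)(\min\{v_-,1-v_-\}+1/H)\le9/\Lambda_H.
$$

After relabelling the actions, $v_-\le1/2$. With $u=\max\{v_-,1/H\}$, condition (6) holds for $\Gamma=\Lambda_H/10$ and all small $t$. Our choice of $t$ tends to zero with $\epsilon$, which proves (a).

**Part (b).** Here

$$
\Omega'(v)=\frac{\beta}{\alpha-1}\big((2v)^{\alpha-1}-(2-2v)^{\alpha-1}\big),
$$

so $|\Omega'|\le1/2$. On $[1/H,2/H]$ we have $\Omega''\le4\beta H^{2-\alpha}$. Hence (6) holds for every $t$, with $u=v_-=1/H$ and $\Gamma=H^{\alpha-1}/(4\beta)\ge1$.

**Part (c).** A penalty with threshold $G$ is finite at both endpoints and has $-G\le\Omega'(0+)\le\Omega'(1-)\le G$. It is therefore $\frac12$-Lipschitz. Put $u_j=(1+t)^j/H$. At least $\log(H/2)/t$ of the disjoint intervals $(u_j,u_{j+1})$ have $u_j\le1/2$, and their slope increments sum to at most $2G$. One of them satisfies (6), with $u=v_-=u_j$ and $\Gamma=\log(H/2)/(2G)\ge1$.

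Finally, the penalty (2) with uniform $\nu$ has slope

$$
\Omega'(v)=\beta\log\frac{2v+1/H}{2-2v+1/H},
$$

whose absolute value is at most $\beta\log(1+2H)=G$. It therefore has threshold $G$, and Corollary 3 gives $\Lambda_H\le3\log(1+2H)/G$, which matches the lower bound. ∎
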